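\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\mmin}{m^{\mathrm{Min}}}
\newcommand{\mmax}{m^{\mathrm{Max}}}
\newcommand{\eps}{\varepsilon}

\title[Uniqueness and multiplicity in mean-field investment games]{Uniqueness and multiplicity of equilibria in mean-field investment games with strategic complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

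\begin{document}

\begin{abstract}
We study finite-horizon mean-field games in which firms invest at quadratic cost in a capacity with concave drift and multiplicative noise. Revenue is a concave function of own capacity times the power $\xi$ of an aggregate. For capped investment rates, Dianetti, Federico, Ferrari and Floccari obtained minimal and maximal equilibria, and observed numerically that these differ only for intermediate $\xi$. We prove that they coincide for $\xi\le1$ on every horizon, and that $1$ is the best constant for the class. For isoelastic inverse demand with exponent $\zeta\in(0,1)$ and no cap, a unique equilibrium exists in the sharp range $\xi<1+\zeta$. With a cap, and for almost every value of a scale parameter, we give a necessary and sufficient condition for uniqueness at large $\xi$. When it fails, there are at least three equilibria for all large $\xi$. For those authors' calibration with geometric dynamics, we prove uniqueness for $\xi\le1$ and for $\xi\ge50$, and the existence of at least three equilibria for $3.8\le\xi\le27$.
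\end{abstract}

\maketitle

\noindent\textbf{Keywords}: Mean-field games; strategic complementarity; optimal investment; uniqueness; multiple equilibria; sliding method.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 93E20, 47H07.

\smallskip
\noindent\textbf{JEL subject classification}: C61, C62, C73, L11.

\section{Introduction}

We ask when a large market of firms producing complementary goods has exactly one equilibrium. Each firm invests in its own capacity, and its price rises with the aggregate production at an elasticity $\xi$, the \emph{strength parameter}. Dianetti, Federico, Ferrari and Floccari \cite{DFFF} modelled such markets as supermodular mean-field games (MFGs). They proved that a minimal and a maximal equilibrium exist if the investment rate is capped \cite[Theorem 2.13]{DFFF}. That theorem does not say whether the two are different. Their experiments with isoelastic demand show one equilibrium for small $\xi$, two for intermediate $\xi$, and again one for large $\xi$, but this pattern is not proved there.

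We work with quadratic costs, concave drift, multiplicative noise, revenues $D(\gamma m)^\xi f(x)$ with $f$ increasing and concave, and initial capacities with moments of all real orders. This is more specific than the abstract setting of \cite{DFFF}, but it contains the four isoelastic examples of that paper. We strengthen the existence theorem in three ways.

First, we find sharp ranges of uniqueness that do not depend on the horizon. With a cap, the extremal equilibria coincide for $\xi\le1$, and no larger constant works for the whole class. For $f(x)=x^{1-\zeta}$ and the dynamics of the examples, the cap can be dropped: there is exactly one equilibrium if $\xi<1+\zeta$, and there may be none otherwise (Theorems \ref{thm:weak} and \ref{thm:sharp}).

Second, we settle the case of strong interactions, with a cap and for almost every $\gamma$. Two switching times $\tau_-\le\tau_+$, defined without solving any control problem, determine the limits of the extremal equilibria as $\xi\to\infty$. For all large $\xi$ there is one equilibrium if $\tau_-=\tau_+$, and there are at least three if $\tau_-<\tau_+$ (Theorem \ref{thm:strong}). Both cases occur, so a strong interaction does not by itself restore uniqueness, as the heuristic in \cite[Section 1]{DFFF} suggests.

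Third, we prove the passage from uniqueness to multiplicity and back for the parameters used in \cite{DFFF} with geometric dynamics (Theorem \ref{thm:cal}). At $\xi=3.8$, where the numerical scheme finds two equilibria, there are at least three. In general, a capped game can have exactly two equilibria for at most countably many $D$ (Theorem \ref{thm:two}).

\subsection{Related literature on MFGs}
MFGs originate in \cite{HMC,LL}. Lattice methods give existence and approximation of extremal equilibria in \cite{AJ,D,DFFN}. Uniqueness is usually derived from monotonicity conditions \cite{GM,LL}, from smallness of the horizon or of the coupling \cite{BF,CP}, or from anti-monotonicity \cite{MZ}. Examples with several equilibria appear in \cite{BF}, and in the recent work on selection in potential games \cite{CD,DJS}.

Apart from \cite{DFFF}, the closest result we know is that of Cannerozzi and Ferrari \cite{CF}. They solve an ergodic game of singular controls with profit $x^\alpha\theta^\beta$ explicitly, and find the critical case $\alpha+\beta=1$. There the unknown is one number, while here it is a path. The investment game of \cite{CFFG} has Cournot competition and a profit linear in own capacity. In a price-setting game, \cite{ALS} finds a critical strength of complementarity at which no equilibrium exists.

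We borrow several ideas from nonlinear analysis: sublinear monotone maps and Thompson's metric \cite{K,T}, hidden convexity in squared variables \cite{BO,DS}, Amann's three-solutions argument \cite{A}, and the sliding method \cite{BN}. The main work lies in a scaling comparison for optimal productions (Lemma \ref{lem:scale}) and in the analysis near the switching time (Subsection \ref{sub:strong}).

\subsection{Organization of the paper}
Section \ref{sec:model} contains the model and the general theorems, and Section \ref{sec:cal} treats the calibration of \cite{DFFF}. Section \ref{sec:end} lists what remains open. The proofs are in Appendix \ref{app}.

\section{The mean-field game model and its properties}\label{sec:model}

\subsection{Model formulation}
Let $W$ be a Brownian motion on a space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ with the usual conditions, and let $x_0>0$ be $\mathcal F_0$-measurable. Fix a cap $\bar a\in(0,\infty]$. A \emph{plan} is a square-integrable progressively measurable process $\alpha$ with $0\le\alpha\le\bar a$. The resulting production $X=X^\alpha$ solves
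\begin{equation}\label{eq:sde}
dX_t=(\alpha_t+b(X_t))\,dt+\sigma X_t\,dW_t,\qquad X_0=x_0,
\end{equation}
where $\sigma\ge0$. Let $\cC$ be the set of positive continuous functions on $[0,T]$, with the complete metric $d(m,\hat m)=\max_t|\log(\hat m_t/m_t)|$. Inequalities between functions, strict or not, are meant at every $t$. Given $m\in\cC$, the firm maximizes
\[
J(\alpha,m)=\E\Big[\int_0^Te^{-\rho t}\Big(D(\gamma m_t)^\xi f(X_t)-\frac{\alpha_t^2}{2}\Big)dt+e^{-\rho T}D(\gamma m_T)^\xi f(X_T)\Big],
\]
with $D,\gamma,\rho>0$ and $\xi\ge0$. The following is assumed throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $b\in C^1(0,\infty)$ is concave, and $\beta(x):=b(x)/x$ is a nonincreasing Lipschitz function of $\log x$.
\item[(ii)] $f\in C^1(0,\infty)$ is concave, $f'>0$, and $\log f'(x)$ is a Lipschitz function of $\log x$.
\item[(iii)] $\E[x_0^q]<\infty$ for every $q\in\mathbb R$.
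\end{itemize}
\end{assumption}

Productions are aggregated by a mean of fixed order $r\in[0,1]$. We set $\M(X)=\E[X^r]^{1/r}$ if $r>0$, and $\M(X)=\exp\E[\log X]$ if $r=0$. Each $m\in\cC$ has a unique optimal plan $\alpha$ (Lemma \ref{lem:foc}), and the best response is $\Lambda(m)_t=\M(X_t^\alpha)$.

\begin{definition}
A mean-field game equilibrium (MFGE) is a fixed point of $\Lambda:\cC\to\cC$.
\end{definition}

\subsection{Benchmark examples}
\begin{example}[The isoelastic model]\label{ex:iso}
Take
\[
f(x)=x^{1-\zeta},\qquad b(x)=-\delta x-\kappa x\log x,\qquad \zeta\in(0,1),\quad\delta,\kappa\ge0.
\]
The price is then $D(\gamma m)^\xi x^{-\zeta}$. The choice $\kappa=0$ gives geometric dynamics, and $\delta=0$ gives mean reverting log-dynamics. With $r=1$ or $r=0$ these are Examples 2.5--2.8 of \cite{DFFF}, written in levels. The choice $r=1-\zeta$ gives the CES quantity index.
\end{example}

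\subsection{Existence and number of MFGE}
For $\bar a<\infty$, let $\mmin$ and $\mmax$ be the aggregates $\M(X^\alpha_t)$ of the constant plans $0$ and $\bar a$. Our starting point is the following form of \cite[Theorems 2.13 and 2.18]{DFFF}. We include its proof because our prices need not be smooth on the whole line.

\begin{lemma}\label{lem:ext}
The map $\Lambda$ is nondecreasing. If $\bar a<\infty$, its iterates from $\mmin$ and from $\mmax$ converge uniformly to a minimal MFGE $\underline m$ and a maximal MFGE $\overline m$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $\bar a<\infty$ and fix all data except $D$. For all $D$ outside a countable set, either the MFGE is unique or there are at least three.
\end{theorem}

\subsection{Weak interactions}
\begin{theorem}\label{thm:weak}
In each of the following cases there is exactly one MFGE, and the iterates of $\Lambda$ converge to it uniformly from every $m\in\cC$.
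\begin{itemize}
\item[(i)] $\bar a<\infty$ and $\xi\le1$.
\item[(ii)] The model is isoelastic, $\bar a<\infty$ and $\xi\le1+\zeta$. Moreover, either $r=1-\zeta$, or $\sigma=0$ and $x_0$ is constant.
\item[(iii)] The model is isoelastic, $\bar a=\infty$ and $\xi<1+\zeta$.
\end{itemize}
The map $\Lambda$ is Lipschitz for $d$ with constant $\xi$, and with constant $\xi/(1+\zeta)$ in case \textup{(iii)}.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Consider the isoelastic model.
\begin{itemize}
\item[(i)] Let $\bar a<\infty$ and $\xi>2e^{\kappa T}-1+\zeta$. For each sufficiently large $D$, there are at least three MFGE whenever $x_0$ is a sufficiently small constant.
\item[(ii)] Let $\bar a=\infty$, $\kappa=0$, $r=1$ and $\xi\ge1+\zeta$. For all sufficiently large $D$ there is no MFGE.
\end{itemize}
\end{theorem}

For $\kappa=0$ the condition in (i) reads $\xi>1+\zeta$, and any $\xi>1$ meets it for small $\zeta$. Hence none of the three ranges in Theorem \ref{thm:weak} can be enlarged under its hypotheses.

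\subsection{Strong interactions}
Let $\bar a<\infty$. For $\tau\in[0,T]$, let $m^{[\tau]}$ be the aggregate of the plan $\bar a\mathbf 1_{[0,\tau]}$, and put $g(\tau)=\max_{t\in[\tau,T]}m^{[\tau]}_t$. Define
\[
\tau_-=\min\{\tau:\gamma g(\tau)\le1\},\qquad \tau_+=\sup\{t:\gamma\mmax_t>1\},
\]
with $\min\emptyset=T$ and $\sup\emptyset=0$. Since $m^{[\tau]}\le\mmax$, we have $\tau_-\le\tau_+$.

For large $\xi$, prices are very high where $\gamma m_t>1$ and very low where $\gamma m_t<1$. Thus $\tau_-$ is the first date at which all firms can stop investing without meeting high prices later, and $\tau_+$ is the last date at which full investment sustains high prices.

Call $\gamma$ \emph{regular} if $1/\gamma$ is not a local minimum value of $g$, is not a critical value of $\mmax$, and differs from $\mmax_0$ and $\mmax_T$. The functions $g$ and $\mmax$ do not depend on $\gamma$, and $\mmax$ is $C^1$. Local minimum values form a countable set, so almost every $\gamma$ is regular by Sard's theorem.

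\begin{theorem}\label{thm:strong}
Let $\bar a<\infty$ and let $\gamma$ be regular. As $\xi\to\infty$, we have $\underline m\to m^{[\tau_-]}$ and $\overline m\to m^{[\tau_+]}$ uniformly. Moreover, for all sufficiently large $\xi$:
\begin{itemize}
\item[(i)] if $\tau_-=\tau_+$, there is exactly one MFGE;
\item[(ii)] if $\tau_-<\tau_+$, there are at least three MFGE.
\end{itemize}
\end{theorem}

\begin{example}
Let $b(x)=-\delta x$ with $\delta>0$, and let $r=1$. Then $g=\mmax$ is monotone, and at most two values of $\gamma$ are not regular. For every other $\gamma$, multiplicity persists for large $\xi$ if and only if
\[
\E[x_0]<\frac1\gamma<e^{-\delta T}\E[x_0]+\frac{\bar a}{\delta}(1-e^{-\delta T}).
\]
\end{example}

\begin{remark}
Optimal plans are positive, so $\underline m_T>\mmin_T$ for every $\xi$. If $\gamma$ is regular and $\tau_-=0$, the minimal equilibrium therefore cannot be nondecreasing in $\xi$. This does not contradict \cite[Theorem 2.16]{DFFF}, whose hypothesis fails where $\gamma m<1$.
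\end{remark}

\section{Analysis of the baseline calibration}\label{sec:cal}
The experiments in \cite[Section 3]{DFFF} use the isoelastic model with $r=0$ and
\begin{equation}\label{eq:cal}
\rho=0.02,\qquad \zeta=\tfrac12,\qquad \bar a=12,\qquad D=\sigma=T=x_0=1.
\end{equation}
Their baseline values are $\gamma=1.2$ and $\xi=3.8$. The results below hold for every $r\in[0,1]$, and their proofs use no discretization of the game.

\subsection{Geometric dynamics}
\begin{theorem}\label{thm:cal}
Assume \eqref{eq:cal}, $(\delta,\kappa)=(3,0)$ and $\gamma=1.2$. There is exactly one MFGE for $0\le\xi\le1$. There are at least three for $3.8\le\xi\le27$. There is exactly one for $\xi\ge50$.
\end{theorem}

\subsection{The role of the scale parameter}
For both dynamics, the return to uniqueness seen in \cite{DFFF} depends on the choice of $\gamma$.

\begin{theorem}\label{thm:gamma}
Assume \eqref{eq:cal} and $(\delta,\kappa)\in\{(3,0),(0,3)\}$. If $\gamma>1$, the MFGE is unique for all large $\xi$. If $\frac12<\gamma<1$, there are at least three MFGE for all large $\xi$.
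\end{theorem}

\section{Concluding discussion}\label{sec:end}
Uniqueness has different causes at the two ends. For small $\xi$, firms respond less than proportionally to the aggregate. For large $\xi$, they invest either fully or almost not at all, and the game reduces to the choice of a switching time.

Some cases remain open. For the capped isoelastic model with random productions and $r\ne1-\zeta$, we do not decide the range $1<\xi\le1+\zeta$. Theorem \ref{thm:cal} does not locate the transitions inside $(1,3.8)$ and $(27,50)$. We have not proved multiplicity for the mean reverting calibration with $\gamma=1.2$. Finally, the linear demand example of \cite{DFFF} lies outside Assumption \ref{ass}.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results}
Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The functional $J$ depends on $m$ through the \emph{weight} $w=D(\gamma m)^\xi$, and we also write it as $J_w$. Hats mark the objects attached to a second plan or weight. The letter $C$ denotes a constant, and $K\ge1$ a random variable with all moments finite. Both may change from line to line. Neither depends on time, the plan, $m$, $D$ or $\xi$.

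With $\cE_t=\exp(\sigma W_t-\sigma^2t/2)$, equation \eqref{eq:sde} is the pathwise ODE
\[
\frac{d}{dt}\log(X_t/\cE_t)=\frac{\alpha_t}{X_t}+\beta(X_t).
\]
Its right side is locally Lipschitz and nonincreasing in $X_t$. For $\alpha=0$, Gronwall's lemma gives $K^{-1}\le X^0\le K$. It follows that every plan has a unique global solution $X^\alpha\ge X^0$. Comparison holds: if $Z>0$, $Z_0\le x_0$ and $dZ=z\,dt+\sigma Z\,dW$ with $z\le\alpha+b(Z)$, then $Z\le X^\alpha$. In particular $\alpha\mapsto X^\alpha$ is nondecreasing and concave.

Put $\Gamma_{s,t}=(\cE_t/\cE_s)\exp\int_s^tb'(X_u)du$. Since $b'(X)\le\beta(X)\le\beta(X^0)$, and since $b$ is concave, any two plans satisfy
\begin{equation}\label{eq:lin}
\Gamma_{s,t}\le X_t^0/X_s^0,\qquad \hat X_t-X_t\le\int_0^t\Gamma_{s,t}(\hat\alpha_s-\alpha_s)\,ds.
\end{equation}

\begin{lemma}\label{lem:foc}
For $w\in\cC$, the functional $J_w$ has a unique maximizer. It satisfies $\alpha=p\wedge\bar a$, where $p$ is the c\`adl\`ag process
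\[
p_t=\E_t\int_{[t,T]}H_{t,s}\,w_s\,\nu(ds),\qquad H_{t,s}=e^{-\rho(s-t)}\Gamma_{t,s}f'(X_s).
\]
The variables $\sup_tp_t$ and $\sup_tX_t$ have all moments.
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, $|\hat X_t-X_t|\le K\int_0^T|\hat\alpha-\alpha|\,ds$. Also $f'(X)\le f'(X^0)\le K$. Hence the expected revenue is concave and Lipschitz in the $L^2$ norm. So $J_w$ is continuous, strictly concave and coercive, and it has a unique maximizer $\alpha$.

The derivative of $X_t$ in the direction $\hat\alpha-\alpha$ is the integral in \eqref{eq:lin}. Dominated convergence and Fubini's theorem give $\E\int_0^Te^{-\rho t}(p_t-\alpha_t)(\hat\alpha_t-\alpha_t)dt\le0$ for every plan $\hat\alpha$. As $p>0$, this means $\alpha=p\wedge\bar a$. The moment bounds follow from $H\le K$, Doob's inequality and \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:mon}
Let $\alpha,\hat\alpha$ be optimal for weights $w\le\hat w$. Then $X\le\hat X$. If also $\hat wf'(\hat X)\le\lambda wf'(X)$ for a constant $\lambda>1$, then $\hat\alpha\le\lambda\alpha$ and $\hat X<\lambda X$. This applies in particular if $\hat w\le\lambda w$.
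\end{lemma}

\begin{proof}
The first claim follows the lattice argument of \cite{D,DFFF}. Let $\alpha^\vee$ equal $\alpha$ on $\{X>\hat X\}$ and $\hat\alpha$ elsewhere, and let $\alpha^\wedge=\alpha+\hat\alpha-\alpha^\vee$. Since $X/\cE$ and $\hat X/\cE$ are absolutely continuous, these plans generate $X\vee\hat X$ and $X\wedge\hat X$. As $f$ increases,
\[
J_{\hat w}(\alpha^\vee)-J_{\hat w}(\hat\alpha)\ge J_w(\alpha)-J_w(\alpha^\wedge)\ge0.
\]
So $\alpha^\vee=\hat\alpha$ and $X\le\hat X$.

Consequently $\hat\Gamma\le\Gamma$, and the extra hypothesis gives $\hat p\le\lambda p$ and $\hat\alpha\le\lambda\alpha$. Since $b(\hat X)\le\beta(X)\hat X$, the function $Z=(\lambda X-\hat X)/\cE$ satisfies $\dot Z\ge\beta(X)Z$ and $Z_0>0$. Hence $Z>0$.
\end{proof}

Thus $\Lambda$ is nondecreasing and $\Lambda(\lambda m)\le\lambda^\xi\Lambda(m)$ for $\lambda\ge1$. It follows that $\Lambda$ is $\xi$-Lipschitz for $d$.

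\emph{For the rest of this subsection, let $\bar a<\infty$.} By \eqref{eq:lin} and the bound $|b'(x)|\le C(1+|\log x|)$, the quantities $X$, $\Gamma$ and $H$ lie in $[K^{-1},K]$. The inequalities of Jensen and Doob give
\begin{equation}\label{eq:pI}
K^{-1}I_t\le p_t\le KI_t,\qquad I_t:=\int_{[t,T]}w\,d\nu.
\end{equation}
Let $\varphi(x)=\int_1^xv^{r-1}dv$, and for any plan put $n_t=\E\varphi(X_t)=\varphi(\M(X_t))$. Concavity of $\varphi$ and \eqref{eq:lin} yield
\begin{equation}\label{eq:n}
\hat n_t-n_t\le\E\int_0^t\varphi'(X_t)\Gamma_{s,t}(\hat\alpha_s-\alpha_s)^+ds\le\E\Big[K\int_0^t(\hat\alpha_s-\alpha_s)^+ds\Big].
\end{equation}
It\^o's formula gives, with $\psi=b\varphi'+\frac12\sigma^2x^2\varphi''$,
\begin{equation}\label{eq:ndot}
\dot n_t=\E[\varphi'(X_t)\alpha_t+\psi(X_t)]\quad\text{for a.e. }t.
\end{equation}
So the aggregates of all plans are uniformly Lipschitz and lie between $\mmin$ and $\mmax$. They form a relatively compact subset of $\cC$. We also see that $\mmax$ is $C^1$ and that $\tau\mapsto m^{[\tau]}$ and $g$ are continuous.

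\begin{proof}[Proof of Lemma \ref{lem:ext}]
The iterates from $\mmin$ are nondecreasing and stay below every MFGE. By compactness they converge uniformly, and the limit is a fixed point because $\Lambda$ is continuous. The argument for $\mmax$ is symmetric.
\end{proof}

The next lemma is a version of Amann's three-solutions theorem \cite{A}.

\begin{lemma}\label{lem:three}
Let $y,z\in\cC$ satisfy $\Lambda(z)<z$, $\Lambda(y)>y$, and $z_t<y_t$ for some $t$. Then there are at least three MFGE, and $\underline m<z$ and $\overline m>y$.
\end{lemma}

\begin{proof}
Identify $\cC$ with the Banach space $C[0,T]$ through the logarithm. Then $\Lambda$ is continuous, with relatively compact range inside an open ball $O$. The sets $O_1=O\cap\{m<z\}$ and $O_2=O\cap\{m>y\}$ are nonempty, open and convex, and their closures are disjoint. By monotonicity, $\Lambda$ maps the closure of each of $O,O_1,O_2$ into the set itself. So $\mathrm{id}-\Lambda$ has Leray--Schauder degree $1$ on each of them, and degree $-1$ on $O\setminus(\overline O_1\cup\overline O_2)$. This last set, $O_1$ and $O_2$ therefore each contain a fixed point.
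\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
Indicate the dependence on $D$ by a superscript. By Lemmas \ref{lem:mon} and \ref{lem:ext}, the integrals $\int\underline m^Ddt$ and $\int\overline m^Ddt$ are nondecreasing in $D$. Both are thus continuous outside a countable set. Let $D$ be a continuity point with $\underline m^D\ne\overline m^D$. For $\lambda>1$ put
\[
z=\lambda\,\underline m^{\lambda^\xi D},\qquad y=\lambda^{-1}\,\overline m^{\lambda^{-\xi}D}.
\]
The identity $\Lambda^D(cm)=\Lambda^{c^\xi D}(m)$ gives $\Lambda^D(z)=z/\lambda$ and $\Lambda^D(y)=\lambda y$. For $\lambda$ close to $1$ we have $\int z\,dt<\int y\,dt$, so Lemma \ref{lem:three} applies. \qed

\subsection{Proof of Theorem \ref{thm:weak}}
In cases (i) and (ii) it suffices to prove $\underline m=\overline m$. Indeed $\mmin\le\Lambda(m)\le\mmax$ for every $m$, so all iterates are squeezed between those of Lemma \ref{lem:ext}. Write $m=\underline m$ and $\hat m=\overline m$, and suppose that $\lambda:=\max_t\hat m_t/m_t>1$.

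\subsubsection{Case (i)}
Here $w\le\hat w\le\lambda w$. Lemma \ref{lem:mon} gives $\hat X<\lambda X$, hence $\hat m<\lambda m$. This contradicts the definition of $\lambda$.

\subsubsection{Case (ii)}
We claim that $\hat X_t/X_t$ is deterministic for every $t$. The ratio then equals $\hat m_t/m_t$, so
\[
\hat wf'(\hat X)=(\hat m/m)^{\xi-\zeta}\,wf'(X)\le\lambda wf'(X),
\]
and Lemma \ref{lem:mon} gives the same contradiction. If $\sigma=0$ and $x_0$ is constant, optimal plans are deterministic by Jensen's inequality and uniqueness, and the claim holds.

Let now $r=1-\zeta$. For $\theta\in[0,1]$ put
\[
\alpha^\theta=\big((1-\theta)\alpha^2+\theta\hat\alpha^2\big)^{1/2},\qquad Z^\theta=\big((1-\theta)X^2+\theta\hat X^2\big)^{1/2}.
\]
The process $\alpha^\theta$ is a plan. The process $Z^\theta$ has diffusion coefficient $\sigma Z^\theta$ and drift
\[
\frac{(1-\theta)X(\alpha+b(X))+\theta\hat X(\hat\alpha+b(\hat X))}{Z^\theta}\le\alpha^\theta+b(Z^\theta).
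\]
Here we used the Cauchy--Schwarz inequality and the concavity of $xb(x)$ as a function of $x^2$. Hence $Z^\theta\le X^{\alpha^\theta}$, with equality at $\theta=0,1$. So the function
\[
\theta\mapsto\E\int e^{-\rho t}w_tf(Z_t^\theta)\,\nu(dt)-\frac12\E\int e^{-\rho t}(\alpha_t^\theta)^2dt
\]
is maximal at $0$, and the same function with $\hat w$ is maximal at $1$. The cost term is affine in $\theta$. Subtracting the two first-order conditions gives
\begin{equation}\label{eq:hid}
\int e^{-\rho t}\big(\hat m_t^\xi A_t(1)-m_t^\xi A_t(0)\big)\nu(dt)\ge0,
\end{equation}
where $A_t(\theta)=\E[(Z_t^\theta)^{-1-\zeta}(\hat X_t^2-X_t^2)]\ge0$.

By the reverse Minkowski inequality with exponent $r/2$, the function $\Phi_t(\theta)=\M(Z_t^\theta)^2$ is concave. It is affine only if $\hat X_t/X_t$ is deterministic. Its derivative is $\M(Z^\theta_t)^{1+\zeta}A_t(\theta)$. As $\hat m\ge m$ and $\xi\le1+\zeta$,
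\[
\hat m_t^\xi A_t(1)-m_t^\xi A_t(0)\le m_t^{\xi-1-\zeta}\big(\Phi_t'(1)-\Phi_t'(0)\big)\le0.
\]
By \eqref{eq:hid}, $\Phi_t$ is affine for a.e.\ $t$. The claim follows by continuity of the paths.

\subsubsection{Case (iii)}
The following lemma and monotonicity show that $\Lambda$ is Lipschitz with constant $\xi/(1+\zeta)$. Banach's fixed point theorem then completes the proof.

\begin{lemma}\label{lem:scale}
In the isoelastic model with $\bar a=\infty$, let $X,\hat X$ be optimal for $w$ and $\hat w=\lambda^{1+\zeta}w$, where $\lambda\ge1$. Then $\hat X\le\lambda X$.
\end{lemma}

\begin{proof}
Here $\alpha=p$, $\hat\alpha=\hat p$ and $b'=\beta-\kappa$. By Lemma \ref{lem:foc}, $e^{-\rho t}\Gamma_{0,t}p_t+\int_0^tH_{0,s}w_sds$ is a martingale. Hence, if $dS=S(\mu\,dt+\sigma\,dW)$, the product $pS$ is a local martingale plus a drift with density
\begin{equation}\label{eq:drift}
(\rho+\kappa+\mu-\beta(X))\,pS-wf'(X)S.
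\end{equation}
Put $\tilde X=\hat X/\lambda$ and $\tilde p=\hat p/\lambda$. Formula \eqref{eq:drift} holds for $\tilde pS$, with $\beta(\hat X)$ and $f'(\tilde X)$ in place of $\beta(X)$ and $f'(X)$. Define
\[
S=\tilde X\wedge X,\qquad \Psi=\tilde pS-pX,\qquad F=w\big(Xf'(X)-Sf'(\tilde X)\big).
\]
We have $F\ge0$, because $xf'(x)$ increases and $f'$ decreases. The rate $\mu$ of $S$ is $\tilde p/\tilde X+\beta(\hat X)$ on $\{\tilde X\le X\}$, and $p/X+\beta(X)$ elsewhere. So the drift of $\Psi$ has density
\[
(\rho+\kappa)\Psi+F+
\begin{cases}
\tilde p^2-p^2&\text{on }\{\tilde X\le X\},\\
p(\tilde p-p)+(\beta(X)-\beta(\hat X))\tilde pX&\text{on }\{\tilde X>X\}.
\end{cases}
\]
On $\{\Psi>0\}$ we have $\tilde p>p$. As $\hat X\ge X$, the density is nonnegative there. Moreover $\Psi_T=-F_T\le0$, and $\sup|\Psi|$ is integrable. With $\vartheta=\inf\{s\ge t:\Psi_s\le0\}$, localization and right-continuity give $\Psi_t\le\E_t\Psi_\vartheta\le0$.

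Therefore $\tilde p\le p$ on $\{\tilde X>X\}$, and on this set
\[
\frac d{dt}\log\frac{\tilde X}{X}=\frac{\tilde p}{\tilde X}-\frac pX+\beta(\hat X)-\beta(X)\le0.
\]
Since $\tilde X_0\le X_0$, we conclude that $\tilde X\le X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
(i) Let $x_0\in(0,1]$ be constant. Let $\bar X,\bar\Gamma$ correspond to full investment from the initial value $1$. Every plan has $X\le\bar X$ and $\Gamma\ge\bar\Gamma$. Since $\beta\ge b'$, it also has $X_T\ge\int_0^T\bar\Gamma_{t,T}\alpha_tdt$. If $w_T\ge1$, then $p_t\ge e^{-\rho T}\E_t[\bar\Gamma_{t,T}f'(\bar X_T)]>0$. So there is $c>0$, independent of $x_0$ and $D$, such that $\Lambda(m)_T\ge2c$ whenever $w_T\ge1$.

Fix $D\ge(\gamma c)^{-\xi}$. Let $\ell$ be a common Lipschitz constant of all aggregates, which may depend on $x_0$. Then $y_t=\max\{c-\ell(T-t),\mmin_t/2\}$ satisfies $\Lambda(y)>y$.

Next, $X_t^0=x_0^{\exp(-\kappa t)}Z_t$, where $Z$ does not depend on $x_0$. Take $z=2\mmin$. By \eqref{eq:lin}, the optimal response to $z$ satisfies
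\[
\frac{p_t}{X_t^0}\le(X_t^0)^{-2}\,\E_t\int_{[t,T]}w_s(X_s^0)^{1-\zeta}\nu(ds)\le K'x_0^{q},\qquad q=(\xi+1-\zeta)e^{-\kappa T}-2>0.
\]
Here $K'$ has all moments and does not depend on $x_0$. By \eqref{eq:lin} again, $X\le X^0(1+TK'x_0^q)$. So $\Lambda(z)/\mmin\to1$ uniformly as $x_0\to0$. For small $x_0$ we get $\Lambda(z)<z$ and $z_T<c\le y_T$, and Lemma \ref{lem:three} applies.

(ii) For $\kappa=0$, the variable $\Gamma_{t,s}$ is lognormal and independent of $\mathcal F_t$. H\"older's inequality gives
\begin{equation}\label{eq:hold}
\E_t[\Gamma_{t,s}X_s^{-\zeta}]\ge\E\big[\Gamma_{t,s}^{1/(1+\zeta)}\big]^{1+\zeta}\,(\E_tX_s)^{-\zeta}.
\end{equation}
By \eqref{eq:hold} and Jensen's inequality, an MFGE satisfies
\[
m_T=e^{-\delta T}\E x_0+\int_0^Te^{-\delta(T-t)}\E p_t\,dt\ge e^{-\delta T}\E x_0+cD\,m_T^{\xi-\zeta},
\]
with $c>0$ independent of $D$. As $\xi-\zeta\ge1$, this forces $cD(e^{-\delta T}\E x_0)^{\xi-\zeta-1}\le1$, which fails for large $D$. \qed

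\subsection{Proof of Theorem \ref{thm:strong}}\label{sub:strong}
Write $\Lambda^\xi$ for the best response map at strength $\xi$.

\begin{lemma}\label{lem:lim}
Let $\xi_j\to\infty$, $m^j\to m$ and $\Lambda^{\xi_j}(m^j)\to m^*$ in $\cC$. If $\gamma m_\tau>1$, then $m^*\ge m^{[\tau]}$. If $\gamma m<1$ on $[\tau,T]$, then $m^*\le m^{[\tau]}$.
\end{lemma}

\begin{proof}
In the first case $I_\tau$ grows exponentially in $\xi_j$. For $\tau<T$ this follows from continuity of $m$, and for $\tau=T$ from the atom of $\nu$. By \eqref{eq:pI},
\begin{equation}\label{eq:ind}
\mathbf 1_{\{p_t<\bar a\}}\le\bar a/p_t\le K/I_t,
\end{equation}
so $(\bar a\mathbf 1_{[0,\tau]}-\alpha)^+\le K/I_\tau$. In the second case $I_\tau$ decays exponentially, and $(\alpha-\bar a\mathbf 1_{[0,\tau]})^+\le KI_\tau$. In both cases we conclude by \eqref{eq:n}.
\end{proof}

\subsubsection{Limits and multiplicity}
Let $m^*$ be a limit point of equilibria as $\xi\to\infty$. Regularity gives $\gamma\mmax<1$ on $(\tau_+,T]$. Lemma \ref{lem:lim} with $\tau\downarrow\tau_+$ gives $m^*\le m^{[\tau_+]}$, a bound which is trivial if $\tau_+=T$.

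Let $t^*=\sup\{t:\gamma m^*_t>1\}$. The lemma gives $m^*\ge m^{[t^*]}$. If $t^*<T$, then $\gamma m^*\le1$ on $[t^*,T]$, so $\gamma g(t^*)\le1$. In any case $t^*\ge\tau_-$. Thus
\begin{equation}\label{eq:sand}
m^{[\tau_-]}\le m^*\le m^{[\tau_+]}.
\end{equation}
By compactness, this proves the convergence when $\tau_-=\tau_+$.

Suppose next that there are $s_1<s_2$ with
\begin{equation}\label{eq:crit}
\gamma g(s_1)<1<\gamma\mmax_{s_2}.
\end{equation}
For small $\eta>0$, put $z=(1+\eta)m^{[s_1]}$ and $y=(1-\eta)m^{[s_2]}$. Then $\gamma z<1$ on $[s_1,T]$ and $\gamma y_{s_2}>1$. By Lemma \ref{lem:lim} and compactness, $\Lambda^\xi(z)<z$ and $\Lambda^\xi(y)>y$ for all large $\xi$. Lemma \ref{lem:three} gives three MFGE, with $\underline m<z$ and $\overline m>y$. This step does not use regularity.

If $\tau_-<\tau_+$, regularity provides \eqref{eq:crit} with $s_1,s_2$ arbitrarily close to $\tau_-,\tau_+$. This proves (ii) and, with \eqref{eq:sand}, the convergence.

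\subsubsection{Uniqueness when the switching time is $0$ or $T$}
Let $\tau_-=\tau_+=\tau$, and write $m=\underline m$ and $\hat m=\overline m$. Both tend to $m^{[\tau]}$, so $\Delta:=\max_t(\hat n_t-n_t)\to0$. Suppose that $\Delta>0$ along a sequence $\xi\to\infty$, to which we restrict attention.

We have $w\le\hat w\le e^{C\xi\Delta}w$, so $\alpha\ge e^{-C\xi\Delta}\hat\alpha$ by Lemma \ref{lem:mon}. With \eqref{eq:pI} and \eqref{eq:ind} we obtain
\begin{equation}\label{eq:out}
(\hat\alpha_t-\alpha_t)^+\le C\xi\Delta\,\hat\alpha_t\mathbf 1_{\{p_t<\bar a\}}\le K\xi\Delta\min\{\hat I_t,1/I_t\}.
\end{equation}
If $\tau=T$, regularity gives $\gamma\mmax_T>1$. If $\tau=0$, it gives $\gamma\mmax<1$ on $[0,T]$. In both cases the minimum in \eqref{eq:out} is at most $e^{-c\xi}$ for large $\xi$, with $c>0$ independent of $t$. Then \eqref{eq:n} gives $\Delta\le C\xi e^{-c\xi}\Delta$, a contradiction.

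\subsubsection{Uniqueness when the switching time is interior}
Keep this notation and let $0<\tau<T$. The bound \eqref{eq:out} is not small near $\tau$. There we compare $\hat m$ with a time shift of $m$.

By regularity, $\gamma\mmax_\tau=1$ and $c:=-\frac d{dt}\varphi(\mmax_t)|_{t=\tau}>0$. For small $\eta>0$, put
\[
U=[\tau-\eta,\tau+\eta],\qquad V=[\tau-2\eta,\tau+\eta],\qquad X^*=X_\tau^{\bar a}.
\]
The letter $N$ denotes any nonnegative random variable, depending on $(\eta,\xi)$ but not on time, with $\lim_{\eta\to0}\limsup_{\xi\to\infty}\E N^q=0$ for all $q\ge1$. A product $KN$ is again of this type. The symbol $o(1)$ denotes a deterministic quantity that vanishes in the same iterated limit, uniformly in time. We always take $\eta$ small and then $\xi$ large. Neither $C$ nor $K$ depends on $\eta$.

\smallskip
\emph{Step 1: localization.} For fixed $\eta$, both $1/I_{\tau-\eta}$ and $\hat I_{\tau+\eta}$ decay exponentially in $\xi$. So \eqref{eq:out} gives
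\begin{equation}\label{eq:off}
(\hat\alpha_t-\alpha_t)^+\le\Delta N\qquad\text{for }t\notin U.
\end{equation}
By \eqref{eq:ind}, $\int_0^{\tau+\eta}(\bar a-\alpha_t)dt\le N$. Using \eqref{eq:lin}, continuity of the paths and the moment bounds, we get, for $s\le t$ in $V$,
\begin{equation}\label{eq:freeze}
|\Gamma_{s,t}-1|\le N,\qquad |\chi(X_t)-\chi(X^*)|\le N\quad\text{for }\chi\in\{\varphi',\psi,f'\}.
\end{equation}
Comparing \eqref{eq:ndot} for the plans $\alpha$ and $\bar a$ gives
\begin{equation}\label{eq:slope}
\dot n_t=-c-\E[\varphi'(X^*)(\bar a-\alpha_t)]+o(1)\le-c/2\qquad\text{for a.e. }t\in V.
\end{equation}
Let $\eps$ be the least number in $[0,\eta]$ such that $\hat n_t\le n_{t-\eps}$ for all $t\in U$. By \eqref{eq:slope} and $\Delta\to0$, it exists and $\eps\le2\Delta/c$. In particular $\hat w_t\le w_{t-\eps}$ on $U$.

\smallskip
\emph{Step 2: comparison of marginal values.} By \eqref{eq:freeze}, $|H_{t,s}-f'(X_t)|\le N$ for $t\le s$ in $V$. Since $f'(X_t)$ is $\mathcal F_t$-measurable, Doob's inequality and \eqref{eq:freeze} give $|\E_tH_{t,s}-f'(X^*)|\le N$. Also $\E_tH_{t,s}\ge1/K$. Hence there are random variables $G>0$ and $R\in[1,1+N]$, not depending on time, with
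\[
G\le\E_tH_{t,s}\le RG\qquad\text{for }t\le s\text{ in }V.
\]
They need not be adapted. With $L_t=\int_t^{\tau+\eta}w_sds$, it follows that
\begin{equation}\label{eq:pL}
GL_t\le p_t\le RGL_t+N\qquad\text{for }t\in V.
\end{equation}
Next, $\hat H\le H$. We have $0\le\hat w_s-w_s\le w_{s-\eps}-w_s$ on $U$, and $\hat w-w\le C\xi\Delta\hat w$ after $\tau+\eta$. So, for $t\in U$,
\begin{equation}\label{eq:dp}
\hat p_t-p_t\le\int_{[t,T]}\E_t[H_{t,s}](\hat w_s-w_s)\nu(ds)\le RG(L_{t-\eps}-L_t)+\Delta N.
\end{equation}

\smallskip
\emph{Step 3: comparison of investments.} The function $h(x)=x\wedge\bar a$ is concave, nondecreasing and $1$-Lipschitz. So $h(x+Rv)-h(x)\le R\,(h(x'+v)-h(x'))$ for $x\ge x'$ and $v\ge0$. By \eqref{eq:pL} and \eqref{eq:dp},
\[
(\hat\alpha_s-\alpha_s)^+\le R\big(h(GL_{s-\eps})-h(GL_s)\big)+\Delta N\qquad\text{for }s\in U.
\]
The integral of the bracket over $[\tau-\eta,t]$ telescopes to
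\[
\int_{\tau-\eta-\eps}^{\tau-\eta}h(GL_s)ds-\int_{t-\eps}^th(GL_s)ds\le\int_{t-\eps}^t\big(\bar a-h(GL_s)\big)ds.
\]
The upper bound in \eqref{eq:pL} gives $\alpha_s\le Rh(GL_s)+N$, so $R(\bar a-h(GL_s))\le\bar a-\alpha_s+N$. As $\eps\le2\Delta/c$, we conclude that
\begin{equation}\label{eq:tele}
\int_{\tau-\eta}^t(\hat\alpha_s-\alpha_s)^+ds\le\int_{t-\eps}^t(\bar a-\alpha_s)ds+\Delta N\qquad\text{for }t\in U.
\end{equation}

\smallskip
\emph{Step 4: the shift can be reduced.} By \eqref{eq:n}, \eqref{eq:off} and \eqref{eq:tele}, we have $\Delta\le C\eps+o(1)\Delta$. Hence $\Delta\le C\eps$, and $\eps>0$. Now use the first inequality in \eqref{eq:n} together with \eqref{eq:off}, \eqref{eq:freeze} and \eqref{eq:tele}, and then use \eqref{eq:slope}. For $t\in U$,
\[
\hat n_t-n_t\le\int_{t-\eps}^t\E[\varphi'(X^*)(\bar a-\alpha_s)]ds+o(1)\eps=n_{t-\eps}-n_t-(c+o(1))\eps.
\]
So $\hat n_t\le n_{t-\eps}-c\eps/2$ on $U$. As $n$ is uniformly continuous, this contradicts the minimality of $\eps$. \qed

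\subsection{Proof of Theorem \ref{thm:cal}}
The case $\xi\le1$ is Theorem \ref{thm:weak}(i). In the present model $\E\Gamma_{t,s}^q=\exp((q^2/2-3.5q)(s-t))$, and $\E_tX_s\le X_t\vee4$ for every plan. We will also use that
\begin{equation}\label{eq:mass}
\int_{[t,1]}e^{-q(s-t)}\nu(ds)\ge1/q\qquad\text{for }q\ge1.
\end{equation}

\begin{lemma}\label{lem:low}
Let $X$ be optimal for $w$. Put
\[
u_t=\exp\E\log X_t\le\M(X_t),\qquad k_t=\frac14\int_{[t,1]}e^{-3.2(s-t)}w_s\,\nu(ds).
\]
Then $p_t\ge k_t\min\{1,2X_t^{-1/2}\}$. Moreover $\dot u_t\ge(k_t\wedge12)-3.5u_t$ for a.e.\ $t$ with $u_t\le3.2$.
\end{lemma}

\begin{proof}
We have $\E[\Gamma_{t,s}^{2/3}]^{3/2}=e^{-19(s-t)/6}$ and $19/6+\rho<3.2$. So \eqref{eq:hold} gives the first claim.

For $v>0$ we have $v(1-\log v)\le1$ and $v^{3/2}(1-\log v)\le\frac23\sqrt e<2/\sqrt{3.2}$. If $u_t\le3.2$, the choice $v=X_t/u_t$ gives $\min\{1,2X_t^{-1/2}\}\ge v(1-\log v)$. Hence
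\[
\frac{\alpha_t}{X_t}\ge\frac{k_t\wedge12}{u_t}\Big(1-\log\frac{X_t}{u_t}\Big).
\]
Take expectations and use $\dot u_t/u_t=\E[\alpha_t/X_t]-3.5$.
\end{proof}

\subsubsection{A subsolution for $\xi\ge3.8$}
Let $y$ solve $\dot y=a-3.5y$ with $y_0=0.9$, where $a_t=12e^{-3.2(0.6-t)^+}$. Then
\[
y_{0.6}=\tfrac{12}{6.7}(1-e^{-4.02})+0.9e^{-2.1},\qquad y_t=\tfrac{24}7-\big(\tfrac{24}7-y_{0.6}\big)e^{-3.5(t-0.6)}\quad(t\ge0.6).
\]
We have $y<3.1$ on $[0,1]$, and $y$ increases on $[0.6,1]$. For $w=(1.2y)^\xi$ and $\xi\ge3.8$, the following are lower bounds:
\[
\begin{array}{c|ccccc}
t&0.6&0.7&0.8&0.9&1\\\hline
y_t&1.86&2.32&2.65&2.88&3.04\\
w_t&21&48&81&111&136
\end{array}
\]
The integrals of $e^{-3.2(s-0.6)}$ over the four intervals exceed $0.085$, $0.062$, $0.045$ and $0.032$, and $e^{-1.28}>0.278$. Thus
\[
4k_{0.6}\ge21(0.085)+48(0.062)+81(0.045)+111(0.032)+136(0.278)>49.
\]
On $[0.6,1]$ the weight increases, so $\dot k=3.2k-w/4\ge0$ by \eqref{eq:mass}. On $[0,0.6]$ we have $k_t\ge e^{-3.2(0.6-t)}k_{0.6}$. Hence $k\wedge12\ge a$ on $[0,1]$.

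By Lemma \ref{lem:low}, $e^{3.5t}(u_t-y_t)$ is nondecreasing on any interval where $u\le3.2$. It starts positive and $y<3.1$, so it has no first zero. Therefore $\Lambda(y)\ge u>y$.

\subsubsection{A supersolution for $3.8\le\xi\le27$}
Let $z_t=1.05e^{-3t}$, so that $w_s=1.26^\xi e^{-3\xi s}$. From $X_s\ge\Gamma_{0,t}\Gamma_{t,s}$ we get
\[
\E p_t\le\tfrac12e^{15t/8}\int_{[t,1]}e^{-13(s-t)/8}w_s\,\nu(ds).
\]
Therefore $e^{3t}\E X_t\le1+\int_0^1e^{3s}\E p_s\,ds\le1+B(\xi)$, where
\[
B(\xi)=\frac{1.26^\xi}2\Big(\frac1{(3\xi+13/8)(3\xi-39/8)}+\frac{e^{39/8-3\xi}}{6.5}\Big).
\]
The function $B$ is convex on $[3.8,27]$, as a sum of log-convex functions. Also $B(3.8)<0.015$ and $B(27)<0.041$. So $\Lambda(z)_t\le\E X_t<z_t$. Since $z_1<y_1$, Lemma \ref{lem:three} gives three MFGE.

\subsubsection{Uniqueness for $\xi\ge50$}
At any MFGE, $m_s\ge u_s\ge u_te^{-3.5(s-t)}$ for $s\ge t$. By \eqref{eq:mass},
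\[
k_t\ge\frac{(1.2u_t)^\xi}{14\xi+12.8}.
\]
This exceeds $12$ if $u_t\ge0.999$, because $1.1988^{50}>8600$ and the ratio increases in $\xi$. So $\dot u\ge12-3.5u$ a.e.\ where $0.999\le u\le3.2$. As $u_0=1$, it follows that $u_t\ge\min\{3.2,\frac{24}7-\frac{17}7e^{-3.5t}\}$. Hence $m\ge1$, $w_1\ge3^\xi$ and $k\ge3^\xi/100$.

By Lemma \ref{lem:low}, $p_s<12$ forces $X_s>9^\xi/360000>1$. Since $\E X_s\le4$, this event has probability at most $1.44\cdot10^6\cdot9^{-\xi}$. On it, $X_t\ge\Gamma_{s,t}$ for $t\ge s$, so $\varphi'(X_t)\Gamma_{s,t}\le\Gamma_{s,t}^r$. Note that $\E_s\Gamma_{s,t}^r\le1$.

Take $m=\underline m$ and $\hat m=\overline m$. Lemma \ref{lem:mon} gives $(\hat\alpha-\alpha)^+\le12\xi\,d(m,\hat m)\mathbf 1_{\{p<12\}}$. Also $\log(\hat m/m)\le\hat n-n$, because $m\ge1$. Now \eqref{eq:n} yields
\[
d(m,\hat m)\le2\cdot10^7\,\xi\,9^{-\xi}\,d(m,\hat m),
\]
so $m=\hat m$. \qed

\subsection{Proof of Theorem \ref{thm:gamma}}
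Under full investment, Jensen's inequality shows that $u_t=\exp\E\log X_t$ satisfies
\[
\dot u\ge12-u\big(\delta+\tfrac12+\kappa\log u\big)\ge5\qquad\text{wherever }u\le2.
\]
So $\mmax_t\ge\min\{1+5t,2\}$. If $\gamma>1$, then $g\ge\mmax>1/\gamma$. Hence $\gamma$ is regular and $\tau_-=\tau_+=T$, and Theorem \ref{thm:strong}(i) applies.

Without investment, $\E X_t$ equals $e^{-3t}$ or $\exp(-(1-e^{-3t})^2/12)$, according to the dynamics. So $g(0)=1$. If $\frac12<\gamma<1$, then \eqref{eq:crit} holds with $s_1=0$ and $s_2=1$, which gives three MFGE for all large $\xi$. \qed

\end{document}
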